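\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\bn}{\mathbf n}

\title{How many matrix products can scalar accelerators save\\ in approximating an inverse?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scalar accelerators, such as quotients of residual norms, let the coefficients of a Hyperpower iteration depend on the matrix being inverted. We determine, up to absolute constants, the least number of matrix products that such methods need. In our model arithmetic is exact, linear combinations and adjoints are free, and the scalars may be arbitrary functions of the matrix. For $n\times n$ matrices of condition number at most $\kappa\ge3$, the worst-case cost of reaching $\|I-AX\|_2\le\eps\le1/3$ has order
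\[
\min\{\sqrt n,\ \ln\kappa+\ln\ln(1/\eps)\}.
\]
So, in the worst case, no accelerator gains more than a constant factor over the better of the Newton--Schulz iteration and the Cayley--Hamilton formula. This follows from an explicit formula for every histogram of singular values on a logarithmic scale. The formula is an upper bound for all matrices with that histogram and, with high probability, a lower bound for a random positive definite one. When the histogram is known, Frobenius-norm accelerators attain it, up to an additive $O(\ln\ln n)$. We also show that, with $\Lambda=\log_2\kappa+\log_2\ln(1/\eps)$, the worst-case cost is at least $(1-o(1))\Lambda$ as $\Lambda$ and $n/\Lambda^2$ tend to infinity. The classical degree argument gives this only for $n$ exponential in $\Lambda$.
\end{abstract}

\section{Introduction}

The inverse of a nonsingular matrix $A\in\mathbb C^{n\times n}$ can be approximated using only products and linear combinations of matrices. The basic scheme is the Newton--Schulz iteration \cite{Schulz},
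\begin{equation}\label{eq:NS}
X_{k+1}=X_k(2I-AX_k),\qquad k=0,1,\ldots,
\end{equation}
which squares the residual $R_k=I-AX_k$. It is the first member of the Hyperpower family $X_{k+1}=X_k(I+R_k+\dots+R_k^{p-1})$. Started from $A^*/\|A\|_2^2$, each member reaches a residual norm $\eps$ with $O(\ln\kappa+\ln\ln(1/\eps))$ products, where $\kappa$ is the condition number. The constant has been lowered by Chebyshev scaling \cite{PanSchreiber} and by cheaper evaluations of the Hyperpower polynomial; see \cite{Sao} for recent ones.

A different idea is to compute the coefficients from the matrix. Cordero and Torregrosa \cite{CT} propose the scheme
\begin{equation}\label{eq:CTM}
Y_k=X_k(2I-AX_k),\qquad X_{k+1}=Y_k\bigl((2+\nu_k)I-(1+\nu_k)AY_k\bigr),
\end{equation}
with the scalar accelerator $\nu_k=\|I-AY_k\|^2/\|I-AX_k\|^2$, and present it as the start of a new class of methods. Related schemes choose their coefficients by minimizing a Frobenius norm \cite{ChowSaad,KKRP}, or from sketches and spectral estimates \cite{PRISM,TC}. A norm costs far less than a product, so it is natural to ask how many products can be saved in this way. To cover all scalar accelerators at once, we grant every scalar for free, including the eigenvalues of $A$.

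The two classical lower bounds do not answer this question. The first is that $m$ products give a polynomial of degree at most $2^m$, as in Kung's bound on the efficiency of iterations \cite{Kung}. When the coefficients may depend on $A$, this argument never yields more than $\log_2n$ products, because a polynomial of degree $n$ vanishes on the spectrum. The recent lower bounds for matrix--vector products \cite{DEM,Shamir} likewise need a dimension at least as large as the degree. The second is the parameter count of Paterson and Stockmeyer \cite{PS}, by which a generic polynomial of degree $n$ needs order $\sqrt n$ products. It concerns exact evaluation. With a fixed tolerance, a single polynomial serves an open set of spectra, and a count of dimensions is no longer enough.

In this paper we show that the answer depends on how the singular values are distributed among the bands $[e^j,e^{j+1})$. A method can treat some bands as whole intervals, at a price of one logarithm for each gap between them. It can remove the remaining $s$ singular values individually, at a total price of $\sqrt s$. The best choice of bands is optimal, up to a constant factor, among all methods with scalar accelerators (Theorem~\ref{thm:main}). The upper bound holds for every matrix, and the lower bound holds with high probability when the eigenvalues of a positive definite matrix are placed at random within their bands. The worst-case cost in terms of $n$, $\kappa$ and $\eps$ follows (Theorem~\ref{thm:worst}). All results refer to exact arithmetic and count only products of $n\times n$ matrices.

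The upper bound combines known devices. Nested step sizes for spectra with several scales are due to Kelner et al.\ \cite{BSLS}, who also prove a lower bound on the number of gradient steps. The removal of outlying eigenvalues by a polynomial factor is standard for conjugate gradients \cite{AL}. The evaluation of polynomials and of traces of powers with $O(\sqrt s)$ products comes from \cite{PS,PrepSar}.

The main contribution is the lower bound. Its proof has two parts. A count of sign patterns, in the manner of \cite{Warren,GJ}, shows that a cheap residual polynomial must be small on a set of appreciable length near most eigenvalues. An energy estimate then shows that these sets force a large degree. The estimate adapts Carleman's method \cite{Carleman}, with a Poincar\'e inequality of the capacitary type studied by Maz'ya \cite{Mazya} and an exponential weight as in Agmon \cite{Agmon}. We prove the versions that we need.

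Section~\ref{sec:main} defines the model and proves the main theorem. Section~\ref{sec:eff} derives the worst-case cost and a lower bound with an explicit leading constant. Section~\ref{sec:examples} gives examples and shows where the model stops, and Section~\ref{sec:conclusions} concludes.

\section{Main results}\label{sec:main}

Throughout, $0<\eps\le1/3$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\begin{definition}\label{def:model}
A \emph{computation with $m$ products} on $A$ is a sequence $Q_{-1}=I$, $Q_0=A$, $Q_1,\dots,Q_m$, in which each $Q_k$ with $k\ge1$ is the product of two complex linear combinations of the matrices $Q_i,Q_i^*$ with $i<k$. Its output $X$ is a linear combination of all the $Q_i,Q_i^*$. We denote by $M_\eps(A)$ the least $m$ for which some output satisfies $\|I-AX\|_2\le\eps$.
\end{definition}

The coefficients are chosen after $A$ is known. Hence $M_\eps(A)$ is a lower bound for \eqref{eq:CTM} and for every other iteration of this kind started from a multiple of $I$ or $A^*$, whatever its accelerators, memory or stopping rule.

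Let $\cP_m$ be the set of polynomials obtained in the same way from $1$ and $x$, with conjugation of the coefficients in place of the adjoint. Their degree is at most $2^m$. A polynomial $w$ is an \emph{$\eps$-filter} for $A$ if $w(0)=1$ and $|w(\lambda)|\le\eps$ at every eigenvalue $\lambda$. For Hermitian $A$, every output is $f(A)$ with $f\in\cP_m$. Taking $w=1-xf$, we see that
\begin{equation}\label{eq:filter}
\text{a Hermitian matrix $A$ has an $\eps$-filter in }\cP_{M_\eps(A)+1}.
\end{equation}

\begin{definition}
A \emph{profile} is a sequence $\bn=(n_j)_{j\ge0}$ of nonnegative integers with $n_0\ge1$ and finite sum $n$. An $n\times n$ matrix has profile $\bn$ if exactly $n_j$ of its singular values lie in the \emph{band} $[e^j,e^{j+1})$. For a set $S=\{j_1<\dots<j_k\}$ of bands, possibly empty, put $j_0=\ln\eps$ and
\[
E(S)=\sum_{i=1}^k\ln(1+j_i-j_{i-1}),\qquad N(S)=\sum_{j\notin S}n_j .
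\]
Finally, let
\begin{equation}\label{eq:H}
H_\eps(\bn)=\min_S\Bigl\{E(S)+\sqrt{N(S)}\Bigr\}.
\end{equation}
\end{definition}

Every nonsingular matrix has a profile after scaling, and scaling does not change $M_\eps$. Each term of $E(S)$ is at least $\ln2$, so $|S|\le2E(S)$ and $H_\eps(\bn)\ge\ln2$. Deleting an element of $S$ does not increase $E(S)$, so only nonempty bands need to be considered in \eqref{eq:H}.

\begin{theorem}\label{thm:main}
Let $\bn$ be a profile and $H=H_\eps(\bn)$.
\begin{enumerate}
\item[(a)] Every matrix $A$ with profile $\bn$ satisfies $M_\eps(A)\le CH$.
\item[(b)] There is a method, depending only on $\bn$ and $\eps$, that gives $\|I-AX\|_F\le\eps$ for every such $A$ with at most $C(H+\ln(1+\ln n))$ products. Its accelerators are computed from Frobenius norms of linear combinations of the matrices that it forms.
\item[(c)] Let $A$ be positive definite with eigenvalues $e^{t_1},\dots,e^{t_n}$, where the $t_i$ are independent and $n_j$ of them are uniform in $[j,j+1)$. Then $M_\eps(A)\ge cH$ with probability at least $1-Ce^{-cH}$.
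\end{enumerate}
\end{theorem}

\subsection{An accelerated method}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
Let $S=\{j_1<\dots<j_k\}$ attain the minimum in \eqref{eq:H}. Put $s=N(S)$, $G=AA^*$, $x_i=e^{2j_i+2}$, and
\[
r_1=\bigl\lceil\log_2\bigl(32s(j_k+1)+16\ln(1/\eps)\bigr)\bigr\rceil,\qquad
r_i=\bigl\lceil\log_2\bigl(64(j_i-j_{i-1})\bigr)\bigr\rceil\quad(i\ge2).
\]
Start from $Y=0$. For $i=k,k-1,\dots,1$, replace $Y$ by $Y+x_i^{-1}A^*(I-AY)$, and then apply $r_i$ steps of \eqref{eq:NS}. If $S$ is empty, nothing is done. Finish with the accelerated step
\begin{equation}\label{eq:last}
R=I-AY,\qquad X=Y+A^*\Bigl(\sum_{l=0}^{s-1}\nu_lG^l\Bigr)R .
\end{equation}
With $d_i=2^{r_1+\dots+r_i}$, we have $R=w_0(G)$ and $I-AX=q(G)w_0(G)$, where
\[
w_0(x)=\prod_{i=1}^k(1-x/x_i)^{d_i},\qquad q(x)=1-\sum_{l=0}^{s-1}\nu_lx^{l+1}.
\]

Let $x=\sigma^2$ with $\sigma$ in band $j_i$. Then $|1-x/x_l|$ is at most $1$ for $l>i$, at most $1-e^{-2}\le e^{-1/8}$ for $l=i$, and at most $e^{2(j_i-j_l)}$ for $l<i$. Since $d_a\ge64(j_a-j_{a-1})d_{a-1}$ for $a\ge2$,
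\[
\sum_{l<i}d_l(j_i-j_l)=\sum_{a=2}^i(j_a-j_{a-1})\sum_{l<a}d_l\le\frac1{63}\sum_{a=2}^id_a\le\frac{d_i}{32}.
\]
Therefore
\[
|w_0(x)|\le e^{-d_i/16}\le e^{-d_1/16}\le\eps\,e^{-2s(j_k+1)} .
\]
Choose the $\nu_l$ so that $q(x)=\prod(1-x/\sigma^2)$, the product being over the $s$ singular values outside the bands of $S$. All singular values are at least $1$, so $|q|\le e^{2s(j_k+1)}$ at the other eigenvalues of $G$. Hence $\|I-AX\|_2\le\eps$.

The steps before \eqref{eq:last} use at most $2\sum_i(r_i+1)$ products. Since $1+j_k-j_0\le e^{E(S)}$, this is at most $C(E(S)+\ln(1+s))$. A polynomial of degree less than $s$ in $G$ is evaluated with $O(\sqrt s)$ products, by storing the first $p=\lceil\sqrt s\,\rceil$ powers and using Horner's rule in $G^p$ \cite{PS}. This proves (a).

For (b), run the same construction with $\eps/\sqrt n$ in place of $\eps$. This increases $H$ by at most $\ln(1+\ln n)$. Now choose the $\nu_l$ to minimize $\|I-AX\|_F$. By comparison with the previous choice, the minimum is at most $\eps$. The normal equations of this least squares problem involve only the numbers $\operatorname{tr}(R^2G^l)$ with $l\le2s$. With $p=\lceil\sqrt{2s+1}\,\rceil$, these are inner products of the Hermitian matrices $G^a$ and $R^2G^{pb}$, $0\le a,b<p$. These matrices cost $O(p)$ products, and their inner products are obtained from Frobenius norms by polarization.
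\end{proof}

The norms, linear combinations and normal equations in the last step take $O(sn^2+s^3)$ operations. As $s\le n$, this is no more than the cost of a bounded number of classical matrix products.

\subsection{Filters for a random spectrum}

For a polynomial $w$ and a bounded interval $J$, define $\beta_w^\pm(J)\in[0,\infty]$ by
\[
\bigl|\{t\in J:\ |w(\pm e^t)|\le\eps\}\bigr|=|J|\exp\bigl(-\beta_w^\pm(J)\bigr).
\]
A large value means that $w$ is small only on a thin part of $J$. The next lemma limits the number of random eigenvalues that a cheap filter can catch in such thin parts.

We use Warren's bound \cite{Warren}, in the form given in \cite{GJ}: $K\ge p$ real polynomials of degree at most $d$ in $p$ variables take at most $(8edK/p)^p$ sign vectors in $\{-,0,+\}^K$. In particular, the number is at most $(8edK)^p$ for every $K\ge1$.

\begin{lemma}\label{lem:count}
Fix intervals $J_1,\dots,J_r$ and signs $s_1,\dots,s_r$. Let the $t_i$ be independent and uniform in $J_i$. Let $m\ge1$ and $b\ge m+\ln r$. With probability at least $1-e^{-m}$, every $w\in\cP_m$ with $|w(s_ie^{t_i})|\le\eps$ for all $i$ satisfies
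\begin{equation}\label{eq:count}
\sum_{i=1}^r\min\{\beta_w^{s_i}(J_i),b\}\le Cm^2b .
\end{equation}
\end{lemma}

\begin{proof}
Put $D=2^m$. An element $w$ of $\cP_m$ is specified by $2m+1$ linear combinations, each with at most $2(m+2)$ complex coefficients. This gives at most $36m^2$ real parameters. For real $x$, the function $P(x)=|w(x)|^2-\eps^2$ is a real polynomial of degree at most $2D$. By induction on the products, its coefficients are polynomials of degree at most $4D$ in the parameters.

Divide each $J_i$ into $T=\lceil6D^2re^b\rceil$ equal closed pieces. The \emph{record} of $w$ is the list of signs of $P,P',\dots,P^{(2D)}$ at all points $s_ie^t$, where $t$ is an endpoint of a piece of $J_i$. By Warren's bound, the number of records is at most
\[
\bigl(32eD\,r(T+1)(2D+1)\bigr)^{36m^2}\le\exp(C_0m^2b)
\]
for an absolute constant $C_0$.

Mark a piece if the sign vectors at its two ends differ, or if they agree and $P\le0$ there. The marks depend only on the record. If the two vectors agree, then $P$ has constant sign on the piece. Indeed, going down from the highest derivative, each derivative is monotone and has the same sign at both ends. If they differ, the piece contains a zero of a derivative of $P$ (possibly $P$ itself) that is not identically zero. There are at most $3D^2$ such zeros, so this happens for at most $6D^2$ pieces of $J_i$.

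Write $\beta_i=\beta_w^{s_i}(J_i)$. The marked part of $J_i$ thus contains every $t$ with $|w(s_ie^t)|\le\eps$, and its relative length is at most
\[
e^{-\beta_i}+6D^2/T\le(1+1/r)\,e^{-\min\{\beta_i,b\}} .
\]
Consider a record belonging to some $w$ for which the sum in \eqref{eq:count} exceeds $y=C_0m^2b+m+1$. The probability that all the $t_i$ lie in its marked pieces is at most $e^{1-y}$. Summing over these records gives at most $e^{-m}$.
\end{proof}

\subsection{Growth of a filter}

We first prove a Poincar\'e inequality on a narrow rectangle. Its constant depends only logarithmically on the length of the set where the function vanishes.

\begin{lemma}\label{lem:poincare}
Let $0<h\le1$, $\Theta\in\{\pi,2\pi\}$ and $0\le\beta<\infty$. Let $v(t,\phi)$ be a real Lipschitz function on $[0,h]\times[0,\Theta]$. Suppose that on each of the sides $\phi=0$ and $\phi=\Theta$ it vanishes on a set of length at least $he^{-\beta}$. Then
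\[
\iint v^2\le\Bigl(\frac{\Theta^2}{\pi^2}+27h(1+\beta)\Bigr)\iint|\nabla v|^2 .
\]
\end{lemma}

\begin{proof}
Write $v=v_0(\phi)+\sum_{k\ge1}v_k(\phi)\cos\omega_kt$, with $\omega_k=k\pi/h$. Then $\iint|\nabla v|^2=\cD_0+\cD_1$, where
\[
\cD_0=h\int(v_0')^2,\qquad\cD_1=\frac h2\sum_{k\ge1}\int\bigl((v_k')^2+\omega_k^2v_k^2\bigr).
\]
From $v_k(0)^2\le\Theta^{-1}\int v_k^2+2\int|v_kv_k'|$ and $\omega_k\ge1$, we get $\omega_kv_k(0)^2\le2\int((v_k')^2+\omega_k^2v_k^2)$. Hence
\[
\sum_{k\ge1}k\,v_k(0)^2\le2\cD_1 .
\]

Let $F$ be the zero set of $v(\cdot,0)$, and let $c_k$ be the mean of $\cos\omega_kt$ over $F$. We have $|c_k|\le1$, and Bessel's inequality gives $\sum_{k\ge1}c_k^2\le h/(2|F|)\le e^\beta$. Splitting the sum at $k=e^\beta$, we obtain $\sum_{k\ge1}c_k^2/k\le2+\beta$. The mean of $v(\cdot,0)$ over $F$ is zero, so $v_0(0)=-\sum_{k\ge1}c_kv_k(0)$. By the Cauchy--Schwarz inequality,
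\[
v_0(0)^2\le4(1+\beta)\cD_1 .
\]
The same bound holds for $v_0(\Theta)^2$.

Let $l$ be the affine function that agrees with $v_0$ at $0$ and $\Theta$. Then $h\int l^2\le26h(1+\beta)\cD_1$. Wirtinger's inequality gives $h\int(v_0-l)^2\le(\Theta/\pi)^2\cD_0$, since $l'$ is the mean of $v_0'$. Therefore
\[
h\int v_0^2\le\Bigl(\frac\Theta\pi\sqrt{\cD_0}+\sqrt{26h(1+\beta)\cD_1}\Bigr)^2\le\Bigl(\frac{\Theta^2}{\pi^2}+26h(1+\beta)\Bigr)(\cD_0+\cD_1).
\]
The terms with $k\ge1$ contribute at most $(h/\pi)^2\cD_1\le h\cD_1$ to $\iint v^2$.
\end{proof}

Let $w$ be a polynomial of degree at most $D$ with $w(0)=1$. Denote the mean over $\phi\in[0,2\pi]$ by $\langle\cdot\rangle$, and define
\begin{equation}\label{eq:UW}
u(t,\phi)=\max\Bigl\{0,\ln\frac{|w(e^{t+\mathrm i\phi})|}{\eps}\Bigr\},\qquad
U(t)=\langle u^2\rangle^{1/2},\qquad
W(t)=\int_{-\infty}^t\langle|\nabla u|^2\rangle .
\end{equation}

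\begin{lemma}\label{lem:growth}
The function $U$ is continuously differentiable and convex, and
\begin{equation}\label{eq:basic}
U\ge\ln(1/\eps)>1,\qquad0\le U'\le D,\qquad UU'=W .
\end{equation}
Moreover, let $J=[a,a+h]$ with $0<h\le1$. Take either $\alpha=1/2$ and $\beta=\beta_w^+(J)$, or $\alpha=1$ and $\beta=\max\{\beta_w^+(J),\beta_w^-(J)\}$. Put
\[
\gamma=\bigl(\alpha^{-2}+27h(1+\beta)\bigr)^{-1/2},
\]
with $\gamma=0$ if $\beta=\infty$. Then
\begin{align}
W(a+h)&\ge W(a)+\gamma^2h\,U(a)^2,\label{eq:add}\\
W(a+h)&\ge e^{2\gamma h}\,W(a).\label{eq:mult}
\end{align}
\end{lemma}

\begin{proof}
The function $u$ is locally Lipschitz. It vanishes near the zeros of $w$, and elsewhere it is the positive part of a harmonic function. So $u^2$ has a locally Lipschitz gradient, and $\Delta(u^2)=2|\nabla u|^2$ almost everywhere. As $t\to-\infty$, we have $u\to\ln(1/\eps)$ and $\nabla u=O(e^t)$. Averaging in $\phi$ and integrating in $t$ gives
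\[
UU'=\langle uu_t\rangle=W\ge0 .
\]
In particular, $U\ge\ln(1/\eps)$. Almost everywhere,
\[
UU''+(U')^2=W'\ge\langle u_t^2\rangle\ge(U')^2 ,
\]
where the last step is the Cauchy--Schwarz inequality. Thus $U$ is convex. Since $U(t)\le Dt+O(1)$ as $t\to\infty$, it follows that $U'\le D$.

Let $\psi(t)$ be smooth. Then $\langle|\nabla(\psi u)|^2\rangle=(\psi^2W)'+(\psi')^2U^2$. Apply Lemma~\ref{lem:poincare} to $\psi u$ on $J\times[0,2\pi]$ if $\alpha=1/2$, and on both $J\times[0,\pi]$ and $J\times[\pi,2\pi]$ if $\alpha=1$. This gives
\[
\int_J\bigl(\gamma^2\psi^2-(\psi')^2\bigr)U^2\,dt\le\bigl[\psi^2W\bigr]_a^{a+h},
\]
which also holds when $\gamma=0$. The choices $\psi=1$ and $\psi=e^{-\gamma t}$ yield \eqref{eq:add} and \eqref{eq:mult}.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Put $m=\lfloor c_0H\rfloor$, where the absolute constant $c_0>0$ is fixed at the end. By enlarging the constant in the probability bound, we may assume that $H$ is large in terms of $c_0$. We show that, with probability at least $1-4e^{-m}$, the matrix $A$ has no $\eps$-filter in $\cP_m$. By \eqref{eq:filter}, this gives $M_\eps(A)\ge m$. The constants $C$ below do not depend on $c_0$.

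\emph{Step 1: reducing the dimension.}
Keep only the first $\min\{n_j,\lceil H^2\rceil\}$ eigenvalues drawn in each band. A filter remains a filter. The minimum in \eqref{eq:H} does not change, since a set $S$ that omits a shortened band still has $\sqrt{N(S)}\ge H$. An optimal $S$ has at most $2H$ elements and omits at most $H^2$ eigenvalues. So we may assume that $n\le4H^3\le e^m$.

\emph{Step 2: two likely events.}
For each nonempty band, divide $[j,j+1)$ into $2n_j$ equal \emph{cells}. A cell is \emph{occupied} if it contains some $t_i$. For a set $S$ of nonempty bands, let $Z(S)$ be the number of occupied cells in the bands outside $S$.

Reveal the $t_i$ one at a time. Each falls in a new cell with conditional probability at least $1/2$. Hence
\[
\mathbb E\exp\bigl(N(S)/4-Z(S)\bigr)\le\Bigl(e^{1/4}\,\frac{1+e^{-1}}2\Bigr)^{N(S)}\le1 .
\]
We also have $\sum_Se^{-m(|S|+1)}\le e^{-m}(1+e^{-m})^n\le e^{1-m}$. By Markov's inequality, with probability at least $1-e^{1-m}$,
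\begin{equation}\label{eq:occupied}
Z(S)\ge N(S)/4-m(|S|+1)\qquad\text{for all }S .
\end{equation}

Now condition on the cell of every $t_i$. The first points drawn in the occupied cells are independent and uniform in those cells. Call an occupied cell $J$ \emph{good} for $w$ if $\beta_w^+(J)<2m$. Lemma~\ref{lem:count}, with $b=2m$, shows that with probability at least $1-e^{-m}$,
\begin{equation}\label{eq:good}
\text{for every $\eps$-filter in $\cP_m$, all but $Cm^2$ occupied cells are good.}
\end{equation}
Suppose that \eqref{eq:occupied} and \eqref{eq:good} hold, and that $w\in\cP_m$ is an $\eps$-filter. We use \eqref{eq:UW} with $D=2^m$, and construct a set $S$ that contradicts the definition of $H$.

\emph{Step 3: few bands have many good cells.}
Let $g_j\le n_j$ be the number of good cells in band $j$, and put
\[
a_j=\frac{g_j}{\max\{n_j,m\}}\in[0,1].
\]
For a good cell in band $j$, Lemma~\ref{lem:growth} applies with $\alpha=1/2$ and $h=1/(2n_j)$, and $\gamma^2h\ge1/(8n_j+81m)$. Summing \eqref{eq:add} over these cells gives $W(j+1)\ge a_jU(j)^2/89$. With $\eta=1/178$, it follows that
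\begin{equation}\label{eq:slope}
U'(j+1)\ge\eta\,a_jU(j).
\end{equation}
Indeed, if $U(j+1)\le2U(j)$ we use $U'=W/U$. Otherwise, convexity gives $U'(j+1)\ge U(j+1)-U(j)\ge U(j)$. By convexity again,
\begin{equation}\label{eq:jump}
U(t)\ge U(j)\bigl(1+\eta\,a_j(t-j-1)\bigr)\qquad(t\ge j+1).
\end{equation}

If $a_j>0$, then $a_j\ge e^{-m}$. In that case \eqref{eq:slope} and $U'\le D$ give
\begin{equation}\label{eq:ceiling}
U(j+2)\le U(j)+2D\le De^m/\eta+2D\le e^{Cm}.
\end{equation}
Take $t=j+2$ in \eqref{eq:jump}, and sum the logarithms from $j=0$ to the last band with $a_j>0$, if there is one. The sum telescopes. By \eqref{eq:ceiling} and $U\ge1$, we obtain $\sum_j\ln(1+\eta a_j)\le Cm$, and so
\begin{equation}\label{eq:suma}
\sum_ja_j\le Cm .
\end{equation}
Let $S=\{j:a_j\ge1/8\}=\{j_1<\dots<j_k\}$. By \eqref{eq:suma}, $k\le Cm$.

\emph{Step 4: $E(S)\le Cm$.}
We may assume $k\ge1$. For $i\ge2$, \eqref{eq:jump} gives
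\[
1+j_i-j_{i-1}\le\frac8\eta\,\frac{U(j_i)}{U(j_{i-1})} .
\]
For $i=1$ we use that $n_0\ge1$, so that $|w(\lambda)|\le1/3$ at some $\lambda\in[1,e)$. Then $w$ has a zero of modulus less than $5D$, since otherwise $|w(\lambda)|\ge(1-e/(5D))^D\ge1-e/5>1/3$. Jensen's formula now gives $U(t)\ge\langle u\rangle\ge t-\ln(5D)-j_0$. Hence
\[
1+j_1-j_0\le\bigl(2+\ln(5D)\bigr)U(j_1).
\]
Multiplying these $k$ inequalities and using \eqref{eq:ceiling}, we get
\[
E(S)\le\ln U(j_k)+Ck+\ln\bigl(2+\ln(5D)\bigr)\le Cm .
\]

\emph{Step 5: $N(S)\le Cm^2$.}
For $j\notin S$ we have $g_j\le n_j/8+ma_j$. By \eqref{eq:occupied}, \eqref{eq:good} and \eqref{eq:suma},
\[
\frac{N(S)}4-Cm^2\le\sum_{j\notin S}g_j\le\frac{N(S)}8+Cm^2 .
\]
So $N(S)\le Cm^2$.

Steps 4 and 5 give $H\le E(S)+\sqrt{N(S)}\le C_1m$, with $C_1$ independent of $c_0$. This is a contradiction for $c_0=1/(2C_1)$.
\end{proof}

\section{Computational efficiency analysis}\label{sec:eff}

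Let $M(n,\kappa,\eps)$ be the maximum of $M_\eps(A)$ over the $n\times n$ matrices with $\|A\|_2\|A^{-1}\|_2\le\kappa$. Let $M^+(n,\kappa,\eps)$ be the maximum over the positive definite ones.

\begin{theorem}\label{thm:worst}
For $n\ge1$, $\kappa\ge3$ and $0<\eps\le1/3$, put $\Phi=\min\{\sqrt n,\ \ln\kappa+\ln\ln(1/\eps)\}$. Then
\[
c\,\Phi-1\le M^+(n,\kappa,\eps)\le M(n,\kappa,\eps)\le C\,\Phi .
\]
\end{theorem}

\begin{proof}
For the upper bound, scale the smallest singular value to $1$. Then use Theorem~\ref{thm:main}(a), testing \eqref{eq:H} with $S=\emptyset$ and with $S=\{0,\dots,\lfloor\ln\kappa\rfloor\}$.

For the lower bound, put $k=\lfloor\min\{\ln\kappa,\sqrt n\}\rfloor\ge1$, and distribute $n$ as evenly as possible among the bands $0,\dots,k-1$. Each receives at least $n/(2k)$ values, and every matrix with this profile has condition number at most $\kappa$. If $|S|\le k/2$, then $N(S)\ge n/4$. Otherwise,
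\[
E(S)\ge\max\bigl\{\tfrac k2\ln2,\ \ln(1+\ln(1/\eps))\bigr\}.
\]
Thus $H_\eps(\bn)\ge c\,\Phi$. If $\Phi$ exceeds a suitable constant, the event in Theorem~\ref{thm:main}(c) has positive probability. For smaller $\Phi$, the claim holds after decreasing $c$.
\end{proof}

Comparisons between Hyperpower methods usually turn on constant factors, which Theorem~\ref{thm:worst} does not control. The next result recovers the full leading constant of the degree bound for fixed coefficients. It does so for arbitrary accelerators, in a dimension that is only polylogarithmic in the degree.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C_*$ with the following property. Let $\kappa\ge3$, $0<\eps\le1/3$, $\alpha\in\{1/2,1\}$, and
\[
\Lambda=\alpha\log_2\kappa+\log_2\ln(1/\eps).
\]
If $n\ge C_*\Lambda^2$, there is a real symmetric $n\times n$ matrix $A$ of condition number at most $\kappa$, positive definite when $\alpha=1/2$, such that
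\[
M_\eps(A)\ge\Lambda-C_*\Bigl(1+\frac{\Lambda^2\ln\kappa}{n}\Bigr).
\]
\end{theorem}

\begin{proof}
The constants $C$ below do not depend on $C_*$, which we take large. Put $L=\ln\kappa$ and $m=\lceil\Lambda\rceil$, so that $1\le L\le2\Lambda$ and $m\le2\Lambda$. Divide $[0,L]$ into $\lfloor n/2\rfloor$ intervals $J_i$ of equal length $h$. Then $h\le3L/n\le1$.

For each $i$, draw an eigenvalue $e^t$ with $t$ uniform in $J_i$. If $\alpha=1$, also draw an eigenvalue $-e^{t'}$ with $t'$ uniform in $J_i$. All draws are independent. Repeating eigenvalues as needed, we obtain a diagonal matrix $A$ of order $n$.

Let $b=m+\ln n+1/h$. Since $1/h\ge n/(6\Lambda)\ge\sqrt n/6$, we have $b\le C/h$. Fix a draw for which the conclusion of Lemma~\ref{lem:count} holds. If $M_\eps(A)\ge m$, we are done. Otherwise, \eqref{eq:filter} gives an $\eps$-filter $w\in\cP_m$ of degree at most $D=2^{M_\eps(A)+1}$.

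Let $\beta_i$ and $\gamma_i$ be the quantities of Lemma~\ref{lem:growth} for $J_i$. They satisfy
\[
0\le\alpha-\gamma_i\le\min\{1,14h(1+\beta_i)\}\le14h\bigl(1+\min\{\beta_i,b\}\bigr).
\]
Hence, by \eqref{eq:count},
\begin{equation}\label{eq:deficit}
\delta:=\sum_ih(\alpha-\gamma_i)\le14hL+Ch^2m^2b\le\frac{CL\Lambda^2}{n}.
\end{equation}
For large $C_*$ this is at most $L/8$.

Let $\ell$ be the least multiple of $h$ with $\ell\ge4\delta+1/4$. Then $\ell\le L$ and $\ell\le4\delta+2$. We have $\gamma_i^2\ge\alpha^2-2\alpha(\alpha-\gamma_i)$. So the intervals that make up $[0,\ell]$, and also those that make up $[L-\ell,L]$, satisfy
\[
\sum h\gamma_i^2\ge\alpha^2\ell-2\alpha\delta\ge\frac1{16}.
\]
By \eqref{eq:add} and \eqref{eq:basic},
\[
\sqrt{W(\ell)}\ge\tfrac14\ln(1/\eps),\qquad\sqrt{W(L)}\ge\tfrac14U(L-\ell).
\]
The first inequality, together with \eqref{eq:mult} on $[\ell,L]$, gives
\[
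\sqrt{W(L)}\ge\tfrac14\ln(1/\eps)\,e^{\alpha L-\ell-\delta}.
\]
The second, together with \eqref{eq:basic}, gives
\[
W(L)\le D\,U(L)\le D\bigl(U(L-\ell)+D\ell\bigr)\le4D\sqrt{W(L)}+D^2\ell ,
\]
so $\sqrt{W(L)}\le D(4+\sqrt\ell)$. Comparing the two bounds yields $\log_2D\ge\Lambda-C(1+\delta)$, and \eqref{eq:deficit} completes the proof.
\end{proof}

Thus $(1-o(1))\Lambda$ products are necessary in the worst case when $\Lambda$ and $n/\Lambda^2$ tend to infinity. For $n\ge C_*\Lambda^2\ln\kappa$ the loss is only an additive constant. The threshold $\Lambda^2$ has the right order, because $O(\sqrt n)$ products always suffice. Given bounds on the extreme singular values, the Chebyshev-scaled iteration of \cite{PanSchreiber} uses $2\Lambda+O(1)$ products. Well above the threshold, scalar accelerators can therefore save at most about half of its worst-case cost.

The theorem also limits the speed of convergence on well-conditioned matrices.

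\begin{corollary}\label{cor:order}
There are absolute constants $c,K>0$ such that, whenever $1\le m\le c\sqrt n$, some positive definite $n\times n$ matrix $A$ of condition number at most $3$ satisfies
\[
\|I-AX\|_2>\exp(-K2^m)
\]
for the output $X$ of every computation with $m$ products.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:sharp} with $\alpha=1/2$, $\kappa=3$ and $\eps=\exp(-K2^m)$, where $\log_2K=C_*+2$. Its hypothesis holds if $c$ is small. It gives $M_\eps(A)\ge\Lambda-C_*-\ln3>m$.
\end{proof}

An iteration of order $p$ with $k$ products per step has efficiency index $p^{1/k}$. In a fixed dimension this index has no finite optimum once accelerators are allowed, since the method of Theorem~\ref{thm:main}(b) with $S=\emptyset$ is exact after $O(\sqrt n)$ products. Corollary~\ref{cor:order} describes what happens before that point: during the first $c\sqrt n$ products, the guaranteed number of correct digits is at most a constant times that of a method with efficiency index $2$.

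\section{Examples}\label{sec:examples}

Table~\ref{tab:examples} evaluates \eqref{eq:H} for three kinds of singular value decay, with $\eps=1/3$. The Newton--Schulz column is the order of $\ln\kappa$. The last column is the optimal cost for the corresponding profile, in the sense of Theorem~\ref{thm:main}.

\begin{table}[ht]
\centering
\caption{Order of the number of matrix products. Constants may depend on $a>0$.}\label{tab:examples}
\medskip
\begin{tabular}{lcc}
\hline
Singular values & Newton--Schulz & Optimal\\
\hline
$\sigma_i\propto i^{-a}$ & $\ln n$ & $\ln n$\\
$\sigma_i\propto\exp(-i^a)$ & $n^a$ & $n^{\min\{a,1/2\}}$\\
$n/k$ in each of the bands $0,g,\dots,(k-1)g$, $k\ge2$ & $kg$ & $\min\{\sqrt n,\ k\ln(1+g)\}$\\
\hline
\end{tabular}
\end{table}

In each row, the upper bound comes from $S=\emptyset$ or from the set of all nonempty bands. For the lower bound in the first row, the indices $i\ge\sqrt n$ fill about $\frac a2\ln n$ bands, each with at least a constant multiple of $\sqrt n$ values. A set $S$ either contains all these bands or pays order $n^{1/4}$. In the second row, a band holds $O(1+n^{1-a})$ values, so $N(S)\le n/2$ forces $|S|$ to have order at least $n^{\min\{a,1\}}$. In the third row, either $N(S)\ge n/2$ or $E(S)\ge\lfloor k/2\rfloor\ln(1+g)$.

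So algebraic decay leaves room only for constant factors. Large savings are possible when the decay is faster than $\exp(-\sqrt i)$, or when the spectrum has wide gaps.

\subsection{Other matrix functions and other accelerators}

The proof of Theorem~\ref{thm:main}(c) excludes all cheap filters, so it applies beyond inversion. Let $A$ be the random matrix of that theorem. If $f\in\cP_m$ satisfies $\|I-Af(A)^2\|_2\le\eps$, then $1-xf^2$ is an $\eps$-filter in $\cP_{m+2}$. If $f\in\cP_m$ approximates the sign function within $\eps$ on the spectrum of $\operatorname{diag}(A,-A)$, then $1-(f(x)-f(-x))/2$ is an $\eps$-filter for $A$ in $\cP_{2m}$. The lower bound of order $H_\eps(\bn)$ therefore also holds for adaptive computations of the inverse square root and of the matrix sign, such as those in \cite{PRISM,TC}.

The restriction to scalar accelerators cannot be dropped. A Hermitian matrix $A$ with distinct eigenvalues has a cyclic vector $y$. By the pole assignment theorem \cite{Wonham}, there is then a vector $z$ such that all eigenvalues of $A+yz^*$ equal $1$. Started from $I$, iteration \eqref{eq:NS} inverts this matrix exactly in $\lceil\log_2n\rceil$ steps, because its residual is nilpotent. The result differs from $A^{-1}$ by a matrix of rank at most one. Granting two rank-one matrices for free would thus reduce the cost to $2\lceil\log_2n\rceil$ products.

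\section{Conclusions}\label{sec:conclusions}

In exact arithmetic, formula \eqref{eq:H} gives, up to constant factors, the number of matrix products that methods with scalar accelerators need for each profile of singular values. When the profile is known, Frobenius norms are as useful as full knowledge of the spectrum, apart from a constant factor and an additive $O(\ln\ln n)$. In the worst case over matrices of given condition number, accelerators change the order of the cost only when $\sqrt n$ is small compared with $\ln\kappa+\ln\ln(1/\eps)$.

We have not optimized the absolute constants, and we make no claim about the behavior of step \eqref{eq:last} under rounding errors. We also leave open whether a single norm-accelerated iteration, given no information on the profile, can match Theorem~\ref{thm:main}(b) up to a constant factor.

\end{document}
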